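# Convergence of On-Trajectory Learning via Two Moreau Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-trajectory learning (OTL), due to Wang and Zhang (2026), optimizes the steady-state cost of a controlled Markov chain from function values collected along one simulation run. Their main theorem states that its iterates approach the stationary set almost surely. We give a short, self-contained proof. A single supermartingale inequality shows that the Moreau envelopes of the objective converge along the iterates. The difference of two envelopes measures nonstationarity, and the same inequality forces its limit to be zero. No limiting differential equation, maximal inequality, or crossing argument is needed. Our hypotheses are those of the original proof, including four conditions that it uses but does not list. One extends the assumptions to the perturbed designs. Counterexamples show that the theorem is false if any of the other three is omitted.

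## 1. Introduction

When a service system is simulated by interacting language-model agents, each round is expensive, and running every candidate design to steady state is impractical. The OTL algorithm of Wang and Zhang (2026) revises the design after every round instead. It compares two perturbed one-round simulations and takes a projected step in the estimated descent direction.

The analysis must handle a biased gradient estimator with growing variance, a Markov chain that depends on the iterates, and a constrained nonconvex objective. The original proof splits the gradient error into six terms and controls them separately, using maximal inequalities and the Borel–Cantelli lemma. It then appeals to the tracking of a projected ordinary differential equation (ODE) and to LaSalle's principle. This leads to our question:

> *Can the convergence of OTL be read off from a one-step inequality?*

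It can, if the inequality is used for two values of a parameter.

### 1.1. Main Contributions

**1.1.1. Proof.** We derive the theorem from two elementary lemmas and Doob's supermartingale convergence theorem. A descent argument ordinarily shows only that some subsequence approaches stationarity. Passing to the whole sequence requires a second argument about how far the iterates can travel. We replace that argument by subtracting one convergent envelope from another.

**1.1.2. Hypotheses.** With only its printed assumptions, the original statement is false. We identify the further conditions on which its proof relies (Section 3.2), prove the full conclusion with no others (Theorem 1), and give the counterexamples (Proposition 1).

### 1.2. Related Works

**1.2.1. Stochastic Approximation.** Correcting a Lyapunov function with a solution of Poisson's equation is classical (Benveniste et al. 1990, Kushner and Yin 2003). The bias estimate for Gaussian finite differences is also standard (Nesterov and Spokoiny 2017). We use both ideas.

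The ODE method is delicate under projection. Borowski and Miasojedow (2025) repair its textbook proof for boxes, and their result for gradient methods assumes that the stationary values have empty interior. Paul and Bhatnagar (2026) treat iterate-dependent Markov noise and bounded subgradients through differential inclusions.

**1.2.2. Moreau Envelopes and Gap Functions.** The envelope descent inequality below is due to Davis and Drusvyatskiy (2019). The closest analysis is that of Alacaoglu and Lyu (2023). They combine the envelope with Poisson's equation to obtain a complexity bound for state-dependent chains, and they prove almost sure stationarity under a mixing condition on the data. Liu et al. (2026) use a Poisson-corrected Moreau drift to obtain almost sure rates of convergence to a single target point.

Li and Milzarek (2022) pass from envelope descent to almost sure stationarity by a crossing argument. It requires conditional mean increments of the order of the stepsize, whereas the available bound for OTL is larger by the reciprocal of the perturbation radius.

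Our last step borrows from the D-gap function for variational inequalities, which is a difference of two regularized gap functions (Peng 1997, Yamashita et al. 1997). We know of no earlier use of such a difference in place of the crossing argument. None of these works is invoked in our proof.

Section 2 sets up the problem, Section 3 states the algorithm and the results, and Section 4 concludes. The Appendix lists the assumptions, and the Supplemental Material contains all proofs.

## 2. Problem Formulation

A design $\theta$ determines a Markov kernel $\mathsf P_\theta$ on a Euclidean state space $\Xi$, with stationary law $\mu_\theta$. We write $\mathsf P_\theta h(\xi)=\int h(\xi')\,\mathsf P_\theta(\xi,d\xi')$. The problem is

$$\min_{\theta\in\Theta}\ f(\theta),\qquad f(\theta)=\mathbb E_{\xi\sim\mu_\theta}[F(\theta;\xi)],$$

where $\Theta\subset\mathbb R^d$ is compact and convex. With $\mathcal N_\Theta$ denoting the normal cone, the stationary set is

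$$\Theta_0=\{\theta\in\Theta:0\in\nabla f(\theta)+\mathcal N_\Theta(\theta)\}=\{\theta\in\Theta:\langle\nabla f(\theta),y-\theta\rangle\ge0\ \text{ for all }y\in\Theta\}.$$

## 3. Algorithm

### 3.1. On-Trajectory Learning

The inputs are $\theta_0\in\Theta$, $\xi_0\in\Xi$, stepsizes $\eta_k>0$, and radii $\delta_k>0$. Iteration $k$ draws $u_k\sim N(0,d^{-1}I_d)$ independently of the past. Given the past and $u_k$, it simulates

$$\xi_k^\pm\sim\mathsf P_{\theta_k\pm\delta_ku_k}(\xi_k,\cdot),\qquad \xi_{k+1}\sim\mathsf P_{\theta_k}(\xi_k,\cdot).$$

With $\Pi_\Theta$ the Euclidean projection, it then sets

$$G_k=\frac{d}{2\delta_k}\Big(F(\theta_k+\delta_ku_k;\xi_k^+)-F(\theta_k-\delta_ku_k;\xi_k^-)\Big)u_k,\qquad \theta_{k+1}=\Pi_\Theta(\theta_k-\eta_kG_k).$$

### 3.2. Conditions Used in the Original Proof

Besides Assumptions 1–8, the proof of Wang and Zhang (2026) uses the following.

- **(C1)** *Assumptions 2–7 hold for all $\theta\in\mathbb R^d$.* Gaussian perturbations leave $\Theta$, and their Lemma EC.3 applies the assumptions at every perturbed design.
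- **(C2)** *$H(\theta;\cdot)$ is Lipschitz, uniformly in $\theta$.* The same lemma applies Kantorovich–Rubinstein duality to this function of the state.
- **(C3)** *$\int\|\xi'\|^2\,\mathsf P_\theta(\xi,d\xi')\le C_V\|\xi\|^2+C_V'$ for constants $0<C_V<1$ and $C_V'<\infty$.* They invoke this drift inequality to bound the Markovian bias and attribute it to Assumption 5, which does not imply it.
- **(C4)** *$\eta_k$ is nonincreasing.* They use this for the coboundary term.

The polynomial stepsizes in their pseudocode satisfy (C4). If $\Xi$ is finite, then (C3) is trivial and (C2) follows from Assumption 7.

### 3.3. Asymptotic Convergence

**Theorem 1** (Wang and Zhang 2026). *Under Assumptions 1–8, with (C1)–(C4), $\operatorname{dist}(\theta_k,\Theta_0)\to0$ almost surely.*

The proof, in Section EC.1, uses the Moreau envelopes

$$e_\lambda(\theta)=\min_{y\in\Theta}\Big\{f(y)+\frac\lambda2\|y-\theta\|^2\Big\},\qquad \theta\in\Theta,\quad\lambda>L_f. \tag{1}$$

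Let $p_\lambda(\theta)$ be the minimizer and $r_\lambda(\theta)=\theta-p_\lambda(\theta)$ the residual, which vanishes only on $\Theta_0$. One inequality shows that $e_\lambda(\theta_k)$ converges and that $\sum_k\eta_k\|r_\lambda(\theta_k)\|^2<\infty$. On the other hand,

$$\|r_{\lambda+2}\|^2\le e_{\lambda+2}-e_\lambda\le\|r_\lambda\|^2 .$$

The middle term converges along the iterates. The upper bound makes its limit zero, and the lower bound then gives stationarity.

The next result, proved in Section EC.2, shows that no proof can simply dispense with (C2), (C3), or (C4).

**Proposition 1.** *For each of (C2), (C3), and (C4), there is an instance that satisfies Assumptions 1–8 and the other three conditions, and in which $\inf_k\operatorname{dist}(\theta_k,\Theta_0)\ge1$ with positive probability.*

## 4. Concluding Remarks

The proof does not use Assumption 5, Assumption 7(iv), or the Lipschitz part of Assumption 3. It uses (C4) only through $\sum_k|\eta_k-\eta_{k+1}|<\infty$. Its last step does not refer to the recursion, so it applies to any method for which two envelopes converge and their residuals vanish along a subsequence.

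## Appendix. Assumptions for Asymptotic Convergence

These are the assumptions of Wang and Zhang (2026), with their numbering. Each bound holds for all $\xi,\xi'\in\Xi$ and all designs $\theta,\theta'$; see (C1).

**Assumption 1 (Feasible Set).** $\Theta$ is compact and convex.

**Assumption 2 (Objective Function).** $f$ has an $L_f$-Lipschitz gradient.

**Assumption 3 (Random Function).** $|F|\le C_F$, and $F(\cdot;\xi)$ is $L_F$-Lipschitz.

**Assumption 4 (Transition Kernel).** $\mathcal W_1(\mathsf P_\theta(\xi,\cdot),\mathsf P_{\theta'}(\xi,\cdot))\le L_{\mathsf P}\|\theta-\theta'\|$, where $\mathcal W_1$ is the infimum of $\mathbb E\|\zeta-\zeta'\|_1$ over couplings $(\zeta,\zeta')$.

**Assumption 5 (Geometric Mixing).** The stationary law $\mu_\theta$ is unique, and $\|\mathsf P_\theta^k(\xi,\cdot)-\mu_\theta\|_{\rm TV}\le C_M\gamma^k$ with $\gamma\in(0,1)$.

**Assumption 6 (Transient Gradient).** The one-round cost $\hat f(\theta;\xi)=\int F(\theta;\xi')\,\mathsf P_\theta(\xi,d\xi')$ satisfies $\nabla_\theta\hat f(\theta;\xi)=\mathsf P_\theta H_\theta(\xi)$ for some function $H_\theta=H(\theta;\cdot)$.

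**Assumption 7 (Poisson's Equation).** The equation

$$H_\theta-\nabla f(\theta)=\nu_\theta-\mathsf P_\theta\nu_\theta \tag{2}$$

has a solution $\nu_\theta$, and

- (i) $\|\nu_\theta(\xi)-\nu_\theta(\xi')\|\le L_\nu\|\xi-\xi'\|$;
- (ii) $\|\nu_\theta(\xi)\|\le L_\nu(1+\|\xi\|)$;
- (iii) $\|\nu_\theta(\xi)-\nu_{\theta'}(\xi)\|\le L_\nu(1+\|\xi\|)\|\theta-\theta'\|$;
- (iv) $\mathsf P_\theta\|H_\theta\|^2\le C_H$.

**Assumption 8 (Stepsizes).** Both $\eta_k$ and $\delta_k$ tend to zero, $\sum_k\eta_k=\infty$, and $\sum_k(\eta_k\delta_k+\eta_k^2/\delta_k^2)<\infty$.

## References

Alacaoglu A, Lyu H (2023) Convergence of first-order methods for constrained nonconvex optimization with dependent data. *Proc. 40th ICML*, PMLR 202. arXiv:2203.15797.

Benveniste A, Métivier M, Priouret P (1990) *Adaptive Algorithms and Stochastic Approximations* (Springer).

Borowski M, Miasojedow B (2025) Convergence of projected stochastic approximation algorithm. arXiv:2501.08256.

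Davis D, Drusvyatskiy D (2019) Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29(1):207–239.

Kushner HJ, Yin GG (2003) *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. (Springer).

Li X, Milzarek A (2022) A unified convergence theorem for stochastic optimization methods. arXiv:2206.03907.

Liu X, Xie Z, Zhang S (2026) Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson-Moreau drift. arXiv:2605.07104.

Nesterov Y, Spokoiny V (2017) Random gradient-free minimization of convex functions. *Found. Comput. Math.* 17(2):527–566.

Paul AK, Bhatnagar S (2026) Stochastic mirror descent under iterate-dependent Markov noise: Analysis in the asymptotic and finite time regimes. arXiv:2605.15538.

Peng JM (1997) Equivalence of variational inequality problems to unconstrained minimization. *Math. Programming* 78:347–355.

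Wang Y, Zhang X (2026) Optimizing service operations via LLM-powered multi-agent simulation. arXiv:2604.04383.

Yamashita N, Taji K, Fukushima M (1997) Unconstrained optimization reformulations of variational inequality problems. *J. Optim. Theory Appl.* 92:439–456.

# Supplemental Material

## EC.1. Proof of Asymptotic Convergence

Let $\mathbb E_k$ denote expectation given the history before iteration $k$, which determines $\theta_k$ and $\xi_k$. Constants $C$ are deterministic and independent of $k$, $\theta$, and $\xi$. The symbol $O(x)$ denotes a quantity of norm at most $Cx$.

Put $V(\xi)=1+\|\xi\|$ and $V_k=V(\xi_k)$. Condition (C3) gives $\mathsf P_\theta V^2\le CV^2$, hence $\mathsf P_\theta V\le CV$. Iterating (C3) gives $\sup_k\mathbb EV_k^2<\infty$.

Since $\Pi_\Theta$ is nonexpansive and $F$ is bounded, $\|\theta_{k+1}-\theta_k\|\le\eta_k\|G_k\|\le C(\eta_k/\delta_k)\|u_k\|$. Together with Cauchy–Schwarz, this yields

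$$\mathbb E_k\|G_k\|^2\le \frac{C}{\delta_k^2},\qquad \mathbb E_k\big[\|\theta_{k+1}-\theta_k\|\,V_{k+1}\big]\le C\,\frac{\eta_k}{\delta_k}\,V_k. \tag{3}$$

### EC.1.1. Technical Lemmas

**Lemma 1.** *Let $w_\theta=\mathsf P_\theta\nu_\theta$ and $w_k=w_{\theta_k}(\xi_k)$. Then $w_k=O(V_k)$ and*

$$\mathbb E_kG_k=\nabla f(\theta_k)+w_k-\mathbb E_kw_{k+1}+O\big((\delta_k+\eta_k/\delta_k)V_k\big).$$

*Proof.* Assumption 7(ii) gives $\|w_\theta\|\le L_\nu\mathsf P_\theta V\le CV$.

Call a family $h_\theta$ *regular* if $\|h_\theta-h_{\theta'}\|\le C\|\theta-\theta'\|V$ pointwise. If $h_\theta$ is regular and uniformly Lipschitz in the state, then $\mathsf P_\theta h_\theta$ is regular. Indeed, for any coupling $(\zeta,\zeta')$ of $\mathsf P_\theta(\xi,\cdot)$ and $\mathsf P_{\theta'}(\xi,\cdot)$,

$$\mathbb E\|h_\theta(\zeta)-h_{\theta'}(\zeta')\|\le C\|\theta-\theta'\|\,\mathsf P_\theta V(\xi)+C\,\mathbb E\|\zeta-\zeta'\|,$$

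and Assumption 4 bounds the infimum of the last term by $C\|\theta-\theta'\|$.

Thus $w_\theta$ is regular by Assumption 7(i) and (iii). Then $H_\theta=\nabla f(\theta)+\nu_\theta-w_\theta$ is regular, and by (C2) so is $g_\theta:=\mathsf P_\theta H_\theta=\nabla_\theta\hat f(\theta;\cdot)$. The mean value theorem now gives

$$\hat f(\theta+\delta u;\xi)-\hat f(\theta-\delta u;\xi)=2\delta\langle g_\theta(\xi),u\rangle+O\big(\delta^2\|u\|^2V(\xi)\big).$$

Averaging $G_k$ first over $\xi_k^\pm$ and then over $u_k$, with $d\,\mathbb E[u_ku_k^\top]=I_d$, we obtain

$$\mathbb E_kG_k=g_{\theta_k}(\xi_k)+O(\delta_kV_k).$$

Applying $\mathsf P_\theta$ to (2) gives

$$g_{\theta_k}(\xi_k)=\nabla f(\theta_k)+w_k-\mathbb E_k\,w_{\theta_k}(\xi_{k+1}).$$

By the regularity of $w_\theta$ and (3), the last expectation differs from $\mathbb E_kw_{k+1}$ by $O(\eta_kV_k/\delta_k)$. ∎

**Lemma 2.** *Let $\lambda>L_f$. The minimizer in (1) is unique, and $r_\lambda$ is Lipschitz on $\Theta$ and vanishes only at points of $\Theta_0$. For $\theta\in\Theta$ and $v\in\mathbb R^d$,*

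- *(i) $\langle r_\lambda(\theta),\nabla f(\theta)\rangle\ge(\lambda-L_f)\|r_\lambda(\theta)\|^2$;*
- *(ii) $e_\lambda(\Pi_\Theta(\theta-v))\le e_\lambda(\theta)-\lambda\langle r_\lambda(\theta),v\rangle+\frac\lambda2\|v\|^2$;*
- *(iii) $\|r_{\lambda+2}(\theta)\|^2\le e_{\lambda+2}(\theta)-e_\lambda(\theta)\le\|r_\lambda(\theta)\|^2$.*

*Proof.* A minimizer $p$ exists by compactness and satisfies

$$\langle\nabla f(p)+\lambda(p-\theta),\,y-p\rangle\ge0\quad\text{for all }y\in\Theta. \tag{4}$$

Let $p'$ be a minimizer for $\theta'$. Taking $y=p'$ and adding the symmetric inequality gives $(\lambda-L_f)\|p-p'\|\le\lambda\|\theta-\theta'\|$. This proves uniqueness and the Lipschitz property. If $p=\theta$, then (4) says that $\theta\in\Theta_0$.

For (i), take $y=\theta$ in (4) and use $\|\nabla f(\theta)-\nabla f(p)\|\le L_f\|\theta-p\|$.

For (ii), use $p$ as a candidate in (1). Since $p\in\Theta$ and $\Pi_\Theta$ is nonexpansive, the left side is at most $f(p)+\frac\lambda2\|\theta-v-p\|^2$, which equals the right side.

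For (iii), use $p_\lambda(\theta)$ as a candidate for $e_{\lambda+2}(\theta)$, and $p_{\lambda+2}(\theta)$ as a candidate for $e_\lambda(\theta)$. ∎

### EC.1.2. Proof of Theorem 1

**One envelope.** Fix $\lambda>L_f$; constants may now depend on $\lambda$. Both $e_\lambda$ and $r_\lambda$ are bounded on $\Theta$. Write $r_k=r_\lambda(\theta_k)$ and set

$$Y_k=\frac{e_\lambda(\theta_k)}{\lambda}-\eta_k\langle r_k,w_k\rangle,\qquad \epsilon_k=\eta_k\delta_k+\frac{\eta_k^2}{\delta_k^2}+|\eta_k-\eta_{k+1}|.$$

Then $\sup_k\mathbb E|Y_k|<\infty$, and $\sum_k\epsilon_k<\infty$ by Assumption 8 and (C4). Also $\eta_k^2/\delta_k$ and $\eta_k^2$ are $O(\epsilon_k)$, because $\delta_k$ is bounded.

Apply Lemma 2(ii) with $v=\eta_kG_k$, take $\mathbb E_k$, and substitute Lemma 1 and (3). The terms in $w_k$ cancel, leaving

$$\mathbb E_kY_{k+1}\le Y_k-\eta_k\langle r_k,\nabla f(\theta_k)\rangle+\mathbb E_k\langle\eta_kr_k-\eta_{k+1}r_{k+1},\,w_{k+1}\rangle+C\epsilon_kV_k.$$

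Since $r_\lambda$ is bounded and Lipschitz,

$$\|\eta_kr_k-\eta_{k+1}r_{k+1}\|\le C\eta_k\|\theta_{k+1}-\theta_k\|+C|\eta_k-\eta_{k+1}|.$$

By (3) and $w_{k+1}=O(V_{k+1})$, the expectation on the right is therefore $O(\epsilon_kV_k)$. Lemma 2(i) now gives

$$\mathbb E_kY_{k+1}\le Y_k-(\lambda-L_f)\,\eta_k\|r_k\|^2+C\epsilon_kV_k. \tag{5}$$

We have $\mathbb E\sum_k\epsilon_kV_k<\infty$. Taking expectations in (5) and summing shows that $\mathbb E\sum_k\eta_k\|r_k\|^2<\infty$.

Moreover, $Y_k-C\sum_{j<k}\epsilon_jV_j$ is a supermartingale bounded in $L^1$. By Doob's theorem it converges almost surely, and hence so does $Y_k$. The correction $\eta_k\langle r_k,w_k\rangle$ tends to zero almost surely, because $\mathbb E\sum_k\eta_k^2V_k^2<\infty$. Thus, for each $\lambda>L_f$, almost surely,

$$e_\lambda(\theta_k)\ \text{converges}\qquad\text{and}\qquad\sum_k\eta_k\|r_\lambda(\theta_k)\|^2<\infty. \tag{6}$$

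**Two envelopes.** Take a sample path on which (6) holds for both $\lambda$ and $\lambda+2$. Then $D_k=e_{\lambda+2}(\theta_k)-e_\lambda(\theta_k)$ converges. By Lemma 2(iii), $D_k\ge0$ and $\sum_k\eta_kD_k<\infty$. Since $\sum_k\eta_k=\infty$, the limit of $D_k$ is zero.

Lemma 2(iii) then gives $r_{\lambda+2}(\theta_k)\to0$. By continuity, every limit point of $(\theta_k)$ is a zero of $r_{\lambda+2}$ and so lies in $\Theta_0$. As $\Theta$ is compact, $\operatorname{dist}(\theta_k,\Theta_0)\to0$. ∎

## EC.2. Details of the Counterexamples

This section proves Proposition 1 and plays no part in the proof of Theorem 1.

In all three examples, $d=1$, $\Theta=[-1,1]$, $\theta_0=1/2$, and $\tau=\tanh$. The state is $\xi=(x,y,z)$ with $x,y\in[-1,1]$. For every $\theta\in\mathbb R$, the transition is

$$(x,y,z)\mapsto(\tau(\theta),\,x,\,z'),$$

where the law of $z'$ given $\xi$ does not depend on $\theta$. Hence Assumption 4 holds. For fixed $\theta$, we have $x=y=\tau(\theta)$ from the second step on.

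In each example $f=\tau$, so $\Theta_0=\{-1\}$. Assumptions 3, 6, and 7 follow on all of $\mathbb R$ by substituting the displayed $F$, $H_\theta$, and $\nu_\theta$. We verify Assumption 5 and show that, with positive probability, $\theta_k>0$ for all $k$.

### EC.2.1. Without (C2)

Let $\psi:[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Put $W(t,y)=\psi(|t-y|/y)$ for $y>0$, and $W(t,y)=0$ otherwise. Take $z\in[0,1]$, $z'=W(x,y)$, and

$$F=y+\int_y^x\big(1+z-W(t,y)\big)\,dt,\qquad H_\theta=\big(1+z-W(x,y)\big)\tau'(\theta),\qquad\nu_\theta=z\,\tau'(\theta).$$

The state space is bounded, and for fixed $\theta$ the chain is absorbed at $(\tau(\theta),\tau(\theta),0)$ within three steps. So (C3) and Assumption 5 hold. Transitions are deterministic, so the algorithm observes exact values of

$$\hat f(\theta;\xi)=x+\int_x^{\tau(\theta)}\big(1+W(x,y)-W(t,x)\big)\,dt.$$

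Use any schedule satisfying Assumption 8 and (C4), and start at $\xi_0=(\tau(\theta_0),\tau(\theta_0),0)$. The events $\{\eta_k|u_k|/\delta_k>1/4\}$ are independent, and their probabilities are less than one and summable by Chebyshev's inequality. With positive probability none of them occurs. In that case we claim that

$$y_k>0\quad\text{and}\quad|x_k-y_k|\le y_k/2\qquad\text{for all }k.$$

This holds for $k=0,1$. Suppose it holds for $k$ and $k+1$. Then $x_k>0$ and $W(x_k,y_k)=0$. Hence $|\hat f(\cdot;\xi_k)-x_k|\le x_k$, and so $\eta_k|G_k|\le x_k/4$. Also $y_{k+2}=x_{k+1}\ge y_{k+1}/2=x_k/2>0$. Therefore

$$|x_{k+2}-y_{k+2}|=|\tau(\theta_{k+1})-\tau(\theta_k)|\le x_k/4\le y_{k+2}/2.$$

This proves the claim, and $\tau(\theta_k)=y_{k+2}>0$ for all $k$.

### EC.2.2. Without (C3)

Take $z\ge0$, and let $z'$ equal $0$ or $2(z+1)$ with probability $1/2$ each. Set

$$F=y,\qquad H_\theta=0,\qquad\nu_\theta=z\,\tau'(\theta).$$

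Equation (2) holds because $\mathbb E[z'\mid\xi]=z+1$, and (C2) is trivial. From any state, two steps lead to $(\tau(\theta),\tau(\theta),0)$ with probability $1/2$. This Doeblin condition gives Assumption 5.

Both function values in $G_k$ equal $x_k$. Hence $G_k=0$ and $\theta_k=1/2$ for all $k$, whatever the schedule.

### EC.2.3. Without (C4)

Take $z=(a,b)\in\{0,2\}^2$, $z'=\big(b,\,(2-b)\mathbf 1\{x\ne y\}\big)$, and

$$F=(1+a-b)\,\tau(\theta),\qquad H_\theta=(1+a-b)\,\tau'(\theta),\qquad\nu_\theta=a\,\tau'(\theta).$$

Conditions (C2) and (C3) hold. For fixed $\theta$ the chain is absorbed at $(\tau(\theta),\tau(\theta),0,0)$ within four steps, which gives Assumption 5.

Let $\delta_k=(k+1)^{-1/4}$. Let $\eta_k=1/(k+1)$ for even $k$ and $\eta_k=10^{-k}$ for odd $k$. These satisfy Assumption 8. Start at $\xi_0=(0,1,0,0)$. Whenever $x_k\ne y_k$, we have $b_{k+1}=2-b_k$ and $G_k=(2b_k-1)Q_k$, where

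$$Q_k=\frac{\tau(\theta_k+\delta_ku_k)-\tau(\theta_k-\delta_ku_k)}{2\delta_k}\,u_k\in(0,u_k^2]\quad\text{almost surely}.$$

Now $x_k\ne y_k$ for $k=0,1$, and $x_{k+2}\ne y_{k+2}$ whenever $\theta_{k+1}\ne\theta_k$. By induction, the iterate strictly increases at even $k$ and strictly decreases at odd $k$. Projection never cancels a move, because $\theta_0$ is interior and each later move reverses the direction of the preceding one.

The total decrease is at most $3\sum_{k\text{ odd}}10^{-k}u_k^2$, whose mean is $10/33<1/2$. With positive probability it is below $1/2$, and then $\theta_k>0$ for all $k$. This completes the proof of Proposition 1. ∎
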